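# TeamQueue Aggregation via Fixed Timetables

Claude

*Autonomous unpublished manuscript*

## Abstract

"TeamQueue" aggregators merge several plausibility orderings into one, and provide a model of iterated parallel belief contraction. Chandler & Booth characterised them, for finitely many worlds and inputs, by a "factoring" property. Their theorem supplies a separate processing schedule for each profile of inputs and leaves these schedules unrelated. We strengthen it in two ways. First, for arbitrary sets of worlds and inputs, factoring holds exactly when the output is represented by the pointwise minimum of suitable representations of the inputs. Second, for aggregators defined on all finite profiles, factoring, reinforcement and language independence jointly hold exactly when a single timetable serves for every profile. Such a timetable consists of rounds in which the inputs are processed simultaneously, in order, or in reverse order. We also address Chandler & Booth's open question on the "MinRank" aggregator. Adding anonymity and a restriction principle to our three conditions characterises it, whereas no finite list of single-profile principles in monadic second-order logic can do so.

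## 1 Introduction

An agent who gives up several beliefs at once must decide what she now believes, and also how she will respond to later information. Chandler & Booth [2025a] model this "parallel" contraction by aggregating the plausibility orderings that the individual contractions would have produced. They use the TeamQueue method, which was introduced for two orderings in [Booth and Chandler, 2019] and has since been applied to parallel revision [Chandler and Booth, 2025b]. The inputs are treated as queues. At each step, a schedule selects some of them, and the worlds at their heads make up the next rank of the output.

The central result of [Chandler and Booth, 2025a] is that, in the finite case, these aggregators are exactly those with a factoring property. It says that *for every profile there is a schedule*. The schedule may depend on the profile in any way at all, so nothing links contraction by a set to contraction by its non-singleton subsets. As we shall see, even their Synchronous aggregator can discard a conditional belief on contraction by $S\cup T$ that it keeps both on contraction by $S$ and on contraction by $T$.

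This article determines when *there is one timetable for every profile*. We first remove the finiteness assumptions from the factoring theorem and add a normal form: the output is a pointwise minimum of representations of the inputs (Theorem 1). Our main result (Theorem 2) concerns aggregators defined on all finite profiles. It gives an explicit description of every TeamQueue aggregator that respects the agreement of subprofiles and is unaffected by enrichment of the language. No anonymity assumption is needed. We then turn to the question, left open by Chandler & Booth, of characterising the MinRank aggregator. We give five independent axioms for it (Theorem 3), and prove that finitely many monadic second-order principles relating a single profile to its output, which is the format they use, cannot suffice (Theorem 4).

Several ingredients have precedents. Pointwise minima of rankings are familiar merging operations [Meyer, 2001]. Reinforcement comes from Smith [1973] and Young [1975], and invariance under cloning from Tideman [1987]. The two have been combined, in a probabilistic setting, by Brandl *et al.* [2016]. The closest result to Theorem 3 is due to Congar & Merlin [2012], who characterise the Maximax rule by neutrality, duplication, unanimity, bottom invariance and weak separability. That rule is MinRank restricted to *linear* orders. Plausibility orderings have ties, and so may have different numbers of ranks, which is what makes room for many of the timetables below. For a single ordering with ties, García-Lapresta & Martínez-Panero [2023] use cloning to characterise the notion of rank on which MinRank is based.

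We proceed as follows. Section 2 fixes the belief change background. Section 3 extends the factoring theorem, and Section 4 introduces and characterises timetable aggregators. Section 5 deals with MinRank. Section 6 draws the consequences for parallel contraction, and Section 7 lists some open questions. Proofs are collected in the appendix.

## 2 Background on parallel belief contraction

A belief state $\Psi$ has a deductively closed belief set $[\Psi]$ in a propositional language $L$. Serial revision $*$ and serial contraction $\div$ are assumed to obey the AGM postulates [Alchourrón *et al.*, 1985]. When $L$ has finitely many atoms, $\Psi$ determines a total preorder (TPO) $\preccurlyeq_\Psi$ on the set $W$ of worlds. The models of $[\Psi*B]$ are then $\min(\preccurlyeq_\Psi,[\![B]\!])$, where $[\![B]\!]$ is the set of models of $B$ and
$$\min(\preccurlyeq,S)=\{x\in S\mid x\preccurlyeq y\text{ for all }y\in S\}.$$
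We write $\prec$ and $\sim$ for the strict and symmetric parts of $\preccurlyeq$.

Given an aggregator $\oplus$, Chandler & Booth define parallel contraction $\oslash$ by:

> **(Agg)** $\ \preccurlyeq_{\Psi\oslash\{A_1,\dots,A_n\}}\ =\ \oplus\langle\preccurlyeq_{\Psi\div A_1},\dots,\preccurlyeq_{\Psi\div A_n}\rangle$

If the lowest rank of the output is the union of the lowest ranks of the inputs, this yields the "intersective" principle, also endorsed by Spohn [2010]:

> **(Int)** $\ [\Psi\oslash\{A_1,\dots,A_n\}]=\bigcap_i[\Psi\div A_i]$

## 3 TeamQueue aggregation

In this section, $W$ and $I$ are non-empty sets of any cardinality. A *profile* is a family $\mathbf P=\langle\preccurlyeq_i\rangle_{i\in I}$ of TPOs on $W$, which need not be well-founded. A map $\kappa$ from $W$ to a linearly ordered set *represents* $\preccurlyeq$ when $x\preccurlyeq y$ iff $\kappa(x)\le\kappa(y)$.

### 3.1 Construction

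For an indifference class $T$ of a TPO, let $T^{\uparrow}$ be the set of worlds in or above $T$.

**Definition 1.** A TPO $\preccurlyeq$ is a *TeamQueue (TQ) outcome* of $\mathbf P$ iff, for each of its classes $T$, there is a non-empty $a(T)\subseteq I$ with
$$T=\bigcup_{j\in a(T)}\min(\preccurlyeq_j,T^{\uparrow}).$$
A *TQ aggregator* returns a TQ outcome on every profile in its domain.

For finite $W$, this is Chandler & Booth's inductive definition, since $T^\uparrow$ is what remains once the earlier classes have been removed. Their Synchronous aggregator $\oplus_{\rm STQ}$ always takes $a(T)=I$.

### 3.2 Characterisation

The factoring property is:

> **(F)** For every $S\subseteq W$ there is $X\subseteq I$ s.t. $\min(\preccurlyeq,S)=\bigcup_{j\in X}\min(\preccurlyeq_j,S)$.

Call $i$ a *witness* for $y$ if, for all $x$, $x\preccurlyeq_i y$ implies $x\preccurlyeq y$, and $x\prec_i y$ implies $x\prec y$.

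**Theorem 1.** *For any profile $\mathbf P$ and any TPO $\preccurlyeq$ on $W$, the following are equivalent:*

- *(a) (F) holds.*
- *(b) $\preccurlyeq$ is a TQ outcome of $\mathbf P$.*
- *(c) Every world has a witness.*
- *(d) There are representations $\kappa_i$ of the $\preccurlyeq_i$, with values in a common linearly ordered set, such that $\min_{i}\kappa_i(x)$ exists for every $x$ and this minimum represents $\preccurlyeq$.*

For finite $W$ and $I$, the equivalence of (a) and (b) is Theorem 3 of [Chandler and Booth, 2025a], and (c) is a reformulation of the condition in their Proposition 2. Our arguments for these parts adapt theirs. The new condition is (d), in which $\kappa_i(x)$ can be read as the time at which queue $i$ reaches $x$. These times still depend on the whole profile, and we now remove that dependence.

## 4 Timetable aggregation

In this section and the next, an *aggregator* assigns a TPO $\preccurlyeq_{\mathbf P}$ on $W$ to every profile $\mathbf P=\langle\preccurlyeq_1,\dots,\preccurlyeq_n\rangle$, for every $n\ge1$ and every finite non-empty $W$. We put $I=\{1,\dots,n\}$. For non-empty $J\subseteq I$, the subprofile $\mathbf P_J$ lists the inputs with indices in $J$, in their original order.

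The *height* $h_i$ is the number of classes of $\preccurlyeq_i$. The *rank* $r_i(x)\in\{1,\dots,h_i\}$ is the position of the class of $x$, counting from the most plausible. The MinRank aggregator $\oplus_{\min}$ returns the TPO represented by $\min_i r_i(x)$.

### 4.1 Principles relating different profiles

Our first principle, "Reinforcement", applies the Pareto conditions to groups of inputs:

> **(R)** Let $J,K$ be a partition of $I$. If $x\preccurlyeq y$ in the outputs for both $\mathbf P_J$ and $\mathbf P_K$, then $x\preccurlyeq_{\mathbf P}y$. If $x\prec y$ in both, then $x\prec_{\mathbf P}y$.

An apparently much stronger demand is "Group Factoring", which applies to possibly overlapping groups the trifurcation property of [Booth and Chandler, 2019]:

> **(GF)** A profile with one input has that input as its output. If $J,K$ are non-empty and $J\cup K=I$, then, for every $S\subseteq W$, $\min(\preccurlyeq_{\mathbf P},S)$ equals $\min(\preccurlyeq_{\mathbf P_J},S)$, or $\min(\preccurlyeq_{\mathbf P_K},S)$, or their union.

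Adding atoms on which no input has an opinion splits worlds into tied copies, and this should not affect the result. For a surjection $\pi:V\to W$, let $\pi^*\mathbf P$ be the profile on $V$ whose $i$th input compares $u$ and $v$ as $\preccurlyeq_i$ compares $\pi(u)$ and $\pi(v)$. "Language Independence" reads:

> **(LI)** $u\preccurlyeq_{\pi^*\mathbf P}v$ iff $\pi(u)\preccurlyeq_{\mathbf P}\pi(v)$.

Finally, an aggregator is *anonymous* if permuting the inputs never changes the output.

The aggregator $\oplus_{\rm STQ}$ is anonymous and satisfies (F) and (LI). However, it violates (R), even on inputs that arise by contraction from a common state.

**Example 1.** Let the prior be $o\prec b\prec a\prec x\prec y$, and let $\neg A_1$, $\neg A_2$, $\neg A_3$ have the model sets $\{a\}$, $\{b,x\}$, $\{b,a,y\}$. (Splitting $o$ into four copies gives a language with three atoms.) Contract by $A_i$ by placing $o$ and the best $\neg A_i$-world first, then the other $\neg A_i$-worlds, then the rest, with the last two groups in their prior order. This gives:

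- $\{o,a\}\prec_1 b\prec_1 x\prec_1 y$
- $\{o,b\}\prec_2 x\prec_2 a\prec_2 y$
- $\{o,b\}\prec_3 a\prec_3 y\prec_3 x$

The first input has $x$ strictly below $y$. So does the STQ aggregate of the other two, which is $\{o,b\}\prec\{a,x\}\prec y$. Yet the STQ aggregate of all three is $\{o,a,b\}\prec\{x,y\}$.

### 4.2 Construction

Let $E=\{(h,r)\mid 1\le r\le h\}$, where $(h,r)$ stands for the $r$th class of a queue of height $h$. A timetable assigns each such class to a round, and gives each round a direction.

**Definition 2.** A *timetable* is a pair of maps $\rho:E\to\mathbb Q$ and $\varepsilon:\mathbb Q\to\{-1,0,1\}$ such that $\rho(h,r)\le\rho(h,r+1)$ for $r<h$, with strict inequality whenever $\varepsilon(\rho(h,r))=0$. Writing $s=\rho(h,r)$, put
$$t(i,h,r)=\big(s,\ \varepsilon(s)\,i,\ |\varepsilon(s)|\,r\big),$$
and order these triples lexicographically. The associated *timetable aggregator* returns the TPO represented by
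$$x\mapsto\min_{i\in I}\ t(i,h_i,r_i(x)).$$

A round with direction $0$ serves all of its classes simultaneously. A round with direction $1$ visits the queues from first to last, and one with direction $-1$ visits them from last to first. A queue gets no compensation when a class comes up whose worlds have already left. This is where timetables differ from $\oplus_{\rm STQ}$.

**Example 2.** With $\rho(h,r)=r$, we obtain MinRank if $\varepsilon\equiv0$, a round robin if $\varepsilon\equiv1$, and a "snake" order if the directions alternate. Constant $\rho$ with $\varepsilon\equiv1$ makes the first input a dictator. Taking $\rho(h,r)=r/h$ and $\varepsilon\equiv0$ makes longer queues move faster. One simultaneous round for the lowest classes, followed by one backward round for all others, gives the binary aggregator that Booth & Chandler [2019] use to recover priority contraction.

### 4.3 Characterisation

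Our main result is the following.

**Theorem 2.** *For an aggregator $\oplus$ defined on all finite profiles, the following are equivalent:*

- *(a) $\oplus$ satisfies (F), (R) and (LI).*
- *(b) $\oplus$ satisfies (GF) and (LI).*
- *(c) $\oplus$ is a timetable aggregator.*

*Such an aggregator is anonymous iff it has a timetable with $\varepsilon\equiv0$.*

None of the principles in (a) mentions ranks or rounds. Together, they force the time at which a class is served to depend only on its rank and on the height and position of its queue.

### 4.4 Further properties

Chandler & Booth remark that applications in social choice would call for sensitivity to duplicated inputs. One might also hope to compute an $n$-ary aggregate by repeated binary aggregation. Theorem 2 puts limits on both ideas.

**Corollary 1.** *Let $\oplus$ be an anonymous TQ aggregator satisfying (LI).*

- *(i) If $\oplus$ satisfies (R), its output depends only on the set of distinct inputs.*
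- *(ii) There are a profile $\mathbf P$ and a partition $J,K$ of $I$ with $\oplus\mathbf P\ne\oplus\langle\oplus\mathbf P_J,\oplus\mathbf P_K\rangle$.*

## 5 The MinRank aggregator

Chandler & Booth characterise $\oplus_{\rm STQ}$ by (F) and "Parity": if $x\prec_{\mathbf P}y$, then for each $i$ there is $z\sim_{\mathbf P}x$ with $z\prec_i y$. They ask whether $\oplus_{\min}$ has a characterisation in similar terms. The answer depends on whether the principles may relate different profiles.

### 5.1 Characterisation

The following "Restriction" principle says that worlds which every input ranks above all of $S$ have no bearing on comparisons within $S$:

> **(Res)** If $\emptyset\ne S\subseteq W$ and $x\prec_i y$ for all $i\in I$, $x\in S$ and $y\notin S$, then the restriction of $\preccurlyeq_{\mathbf P}$ to $S$ is the aggregate of the restrictions of the inputs to $S$.

**Theorem 3.** *$\oplus_{\min}$ is the only aggregator, defined on all finite profiles, that is anonymous and satisfies (F), (R), (LI) and (Res). None of these five conditions follows from the other four.*

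Since $\oplus_{\rm STQ}$ satisfies all of them except (R), Reinforcement is what separates the two aggregators.

### 5.2 The limits of single-profile principles

For two inputs, (F) and Parity are sentences about the structure $(W,\preccurlyeq_1,\preccurlyeq_2,\preccurlyeq_{\mathbf P})$ that quantify over worlds and sets of worlds. Call any monadic second-order sentence in these three relations a *single-profile principle*.

**Theorem 4.** *Let $\oplus$ be a timetable aggregator with $\varepsilon\equiv0$, for instance $\oplus_{\min}$. Let $\varphi$ be a single-profile principle that $\oplus$ satisfies on all two-input profiles with $|W|$ a power of $2$. Then there are such a profile $\mathbf P$ and a TPO $\preccurlyeq$, different from $\preccurlyeq_{\mathbf P}$, for which $(W,\preccurlyeq_1,\preccurlyeq_2,\preccurlyeq)$ satisfies $\varphi$.*

Changing the output at that one profile gives another aggregator with the same property. So no finite list of single-profile principles characterises MinRank over all finitely generated languages, even for two inputs.

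## 6 Parallel contraction via timetables

Chandler & Booth express factoring in terms of belief sets and, for finitely generated $L$, use it to characterise their contraction operators. Theorem 1 lets us treat any propositional language.

For consistent sentences, put $A\trianglelefteq_\Psi B$ iff $\neg A\notin[\Psi*(A\vee B)]$. Under the AGM postulates this is a TPO, in which equivalent sentences are tied and $A\vee B$ is tied with the lower of $A$ and $B$ [Grove, 1988]. Call any representation of it a *ranking* of $\Psi$.

**Proposition 1.** *Let $L$ have any number of atoms, and let $\Phi,\Psi_1,\dots,\Psi_n$ be states on which $*$ obeys the AGM postulates. The following are equivalent:*

- *(a) For every consistent $B$ there is $X\subseteq\{1,\dots,n\}$ with $[\Phi*B]=\bigcap_{i\in X}[\Psi_i*B]$.*
- *(b) Some ranking of $\Phi$ is the pointwise minimum of rankings of $\Psi_1,\dots,\Psi_n$.*

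The intended case is $\Phi=\Psi\oslash\{A_1,\dots,A_n\}$ and $\Psi_i=\Psi\div A_i$.

Returning to finitely generated languages, Theorem 2 gives a principle that relates parallel contractions to one another.

**Corollary 2.** *Let $\oslash$ be defined by (Agg) from a timetable with $\varepsilon\equiv0$. For all finite non-empty $S,T\subseteq L$ and all $B\in L$, the set $[(\Psi\oslash(S\cup T))*B]$ equals $[(\Psi\oslash S)*B]$, or $[(\Psi\oslash T)*B]$, or their intersection. If $\rho(h,1)$ does not depend on $h$, then (Int) also holds.*

Both conclusions apply to MinRank contraction. The first fails for STQ contraction, as Example 1 shows with $S=\{A_1\}$, $T=\{A_2,A_3\}$ and $[\![B]\!]=\{x,y\}$.

## 7 Concluding comments

We have extended the factoring theorem to arbitrary profiles and, in the finite case, identified the principles under which its many schedules come from one timetable. The results also expose a choice for parallel contraction. STQ has a single-profile characterisation, and Chandler & Booth show that it computes a rational closure. MinRank has no single-profile characterisation of that kind, but it respects agreement between contractions by subsets.

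Two questions remain. Our proof of Theorem 2 uses all finite profiles, and we do not know how the classification changes if one admits only profiles obtained by contraction from a common state. The proof also uses the last class of each queue, so an extension to infinite well-founded orderings would need a further argument.

## Appendix: proofs

### Proof of Theorem 1

*From (a) to (b).* Apply (F) to $S=T^\uparrow$, whose minimal set is the non-empty set $T$.

*From (b) to (c).* Let $y$ lie in the class $T$, and choose $j$ with $y\in\min(\preccurlyeq_j,T^\uparrow)\subseteq T$. If $x\prec_j y$, then $x\notin T^\uparrow$, so $x\prec y$. If $x\sim_j y$, then either $x\notin T^\uparrow$ or $x\in\min(\preccurlyeq_j,T^\uparrow)\subseteq T$, so $x\preccurlyeq y$. Thus $j$ is a witness for $y$.

*From (c) to (d).* The downward closed subsets of $(W,\preccurlyeq)$ are linearly ordered by inclusion. Put
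$${\downarrow}x=\{z\mid z\preccurlyeq x\},\qquad D_i(x)=\bigcup_{y\preccurlyeq_i x}{\downarrow}y.$$
Let $[x]_i$ be the $\preccurlyeq_i$-class of $x$. Order the pairs $(i,[x]_i)$ first by a fixed linear order on $I$ and then by $\preccurlyeq_i$, and add an element $0$ below all of them. Define
$$\kappa_i(x)=\begin{cases}(D_i(x),\,0)&\text{if $i$ is a witness for some member of }[x]_i,\\ (D_i(x),\,(i,[x]_i))&\text{otherwise,}\end{cases}$$
and compare values lexicographically.

The map $\kappa_i$ is constant on $\preccurlyeq_i$-classes. Let $x\prec_i x'$, so that $D_i(x)\subseteq D_i(x')$. If the inclusion is strict, then $\kappa_i(x)<\kappa_i(x')$. If it is an equality, then $i$ is a witness for no $y\in[x']_i$, because such a $y$ would lie in $D_i(x')\setminus D_i(x)$. So $\kappa_i(x')$ falls under the second clause, and again exceeds $\kappa_i(x)$. Hence $\kappa_i$ represents $\preccurlyeq_i$.

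We always have $\kappa_i(x)\ge({\downarrow}x,0)$, with equality when $i$ is a witness for $x$. So $\min_i\kappa_i(x)=({\downarrow}x,0)$, which represents $\preccurlyeq$.

*From (d) to (a).* If $\min(\preccurlyeq,S)$ is empty, take $X=\emptyset$. Otherwise, let $m$ be the least value of $\min_i\kappa_i$ on $S$, and let $X$ be the set of those $i$ for which $\kappa_i$ takes the value $m$ on $S$. For $i\in X$ we have $\min(\preccurlyeq_i,S)=\{x\in S\mid\kappa_i(x)=m\}$. The union of these sets is $\min(\preccurlyeq,S)$. ∎

### Two lemmas for Theorem 2

A *roster* is a finite, non-empty, linearly ordered set $H$ of *queues*, each queue $k$ having a height $h_k\ge1$. Its *grid* is
$$G_H=\prod_{k\in H}\{1,\dots,h_k\}.$$
Each queue orders the grid by the corresponding coordinate. We write $\preccurlyeq_H$ for the aggregate of this profile. Under (LI), the subprofile given by a non-empty $H'\subseteq H$ has an output that compares points as $\preccurlyeq_{H'}$ compares their projections.

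**Lemma 1.** *Assume (R) and (LI). Given $\mathbf P$, regard $I$ as a roster with heights $h_i$, and put $\mathbf r(x)=(r_i(x))_{i\in I}$. Then $x\preccurlyeq_{\mathbf P}y$ iff $\mathbf r(x)\preccurlyeq_I\mathbf r(y)$.*

**Proof.** By induction, (R) extends to partitions with any number of parts. In particular, if all parts agree on which of $\prec,\sim,\succ$ holds between two worlds, then the whole profile agrees with them.

Form a profile $\mathbf Q$ on $W^n$ with $n^2$ inputs $(i,k)\in I\times I$, listed lexicographically. Input $(i,k)$ compares tuples by applying $\preccurlyeq_i$ to their $k$th coordinates. Let $\bar x,\bar y$ be the constant tuples with entries $x$ and $y$. We partition the inputs in two ways.

For fixed $k$, the inputs $(i,k)$ form the profile $\pi^*\mathbf P$, where $\pi$ is the $k$th projection. By (LI) and (R), $\preccurlyeq_{\mathbf Q}$ compares $\bar x,\bar y$ as $\preccurlyeq_{\mathbf P}$ compares $x,y$.

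For fixed $d$, consider instead the inputs $(i,i+d)$, with addition modulo $n$. They are obtained from the grid profile through the map
$$W^n\to G_I,\qquad w\mapsto(r_i(w_{i+d}))_{i\in I}.$$
This map is surjective, since the coordinates $i+d$ are distinct. It sends $\bar x$ to $\mathbf r(x)$ and $\bar y$ to $\mathbf r(y)$. By (LI) and (R), $\preccurlyeq_{\mathbf Q}$ also compares $\bar x,\bar y$ as $\preccurlyeq_I$ compares $\mathbf r(x),\mathbf r(y)$. ∎

A *slot* of $H$ is a pair $(k,r)$ with $k\in H$ and $1\le r\le h_k$. It is *final* if $r=h_k$. The slots of a point $a\in G_H$ are the pairs $(k,a_k)$.

Let $\top$ be the point all of whose slots are final. For $e=(k,r)$, let $p(e)$ be $\top$ with its $k$th coordinate changed to $r$. Define
$$e\le_H f\quad\text{iff}\quad p(e)\preccurlyeq_H p(f).$$
Call $e$ *live in $H$* if $p(e)\prec_H\top$.

**Lemma 2.** *Assume (F), (R) and (LI).*

- *(i) Slots that are not live in $H$ form the greatest class of $\le_H$, which contains all final slots. Points compare under $\preccurlyeq_H$ as their $\le_H$-least slots compare under $\le_H$. Some queue of $H$ has all its non-final slots live in $H$. If $H$ has only one queue, $\le_H$ orders its slots by rank.*
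- *(ii) If $H\subseteq K$ and $e\le_H f$, then $e\le_K f$. In particular, a slot of $H$ that is live in $K$ is live in $H$.*
- *(iii) If $H=H_1\cup H_2$, $e_1<_{H_1}f$, and $e_2$ is live in $H_2$, then $e_1<_H f$ or $e_2<_H f$.*
- *(iv) If $H\subseteq K$, and at least one of two slots of $H$ is live in $K$, then they compare in the same way under $\le_H$ and $\le_K$.*
- *(v) A slot of a queue $k\in K$ is live in $K$ iff it is live in $\{k,l\}$ for every $l\in K$.*

**Proof.** *Part (i).* By Theorem 1, $\preccurlyeq_H$ is represented by $u(a)=\min_k\kappa_k(a_k)$, with each $\kappa_k$ strictly increasing. Put $\tau=u(\top)=\min_k\kappa_k(h_k)$, the greatest value of $u$. Then
$$u(p(k,r))=\min(\kappa_k(r),\tau),\qquad u(a)=\min_k u(p(k,a_k)).$$
The claims follow. For the third, take a queue with $\kappa_k(h_k)=\tau$.

*Part (ii).* Suppose $H\neq K$, and apply the first clause of (R) to the partition $H,\ K\setminus H$. The points $p(e),p(f)$ of $G_K$ project to the corresponding points of $G_H$, and to a single point of $G_{K\setminus H}$. The last claim follows by comparing the slot with a final slot of $H$.

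*Part (iii).* Suppose instead that $f\le_H e_1$ and $f\le_H e_2$. Form a roster $M$ from $H$ by replacing each queue of $H_1\cap H_2$ with two adjacent copies. Call a subset of $M$ a *transversal* if it contains exactly one copy of each queue of $H$. Every transversal has the same sequence of heights as $H$, so its slots are ordered as in $H$.

Let $f^*$ be a $\le_M$-least copy of $f$. Given any copy $g$ of $e_1$ or $e_2$, choose a transversal containing the queue of $g$. By (ii), the copy $f'$ of $f$ in that transversal satisfies $f'\le_M g$. Hence $f^*\le_M g$.

Now partition $M$ into a copy $M_1$ of $H_1$ and a copy $M_2$ of $H_2$, placing the queue of $f^*$ in $M_1$. In $G_M=G_{M_1}\times G_{M_2}$, consider
$$a=(p(e_1),p(e_2)),\qquad b=(p(f),\top)=p(f^*).$$
Both subprofiles put $a$ strictly below $b$, so $a\prec_M b$ by (R). But every slot of $a$ is final or a copy of $e_1$ or $e_2$, and so is at least $f^*$ under $\le_M$. By (i), $b\preccurlyeq_M a$, a contradiction.

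*Part (iv).* By (ii), ties are preserved. Suppose $e<_H f$. Then $e\le_K f$, so $e$ is live in $K$, whichever of the two was assumed to be. Apply (iii) with $H_1=H$, $H_2=K$ and $e_1=e_2=e$ to obtain $e<_K f$.

*Part (v).* One direction is (ii). For the other, (iii) with $f$ final shows that a slot live in two sub-rosters of $K$ is live in their union. Apply this repeatedly. ∎

### Proof of Theorem 2

*From (c) to (b).* The time $t(i,h,r)$ is strictly increasing in $r$, so $x\mapsto t(i,h_i,r_i(x))$ represents $\preccurlyeq_i$. This settles the case of one input. Comparisons of times are unchanged by an increasing renumbering of the indices. Therefore
$$u_J(x)=\min_{i\in J}t(i,h_i,r_i(x))$$
represents $\preccurlyeq_{\mathbf P_J}$. If $J\cup K=I$, then $u_I=\min(u_J,u_K)$, and Theorem 1 gives (GF). Passing from $\mathbf P$ to $\pi^*\mathbf P$ preserves heights and ranks, which gives (LI).

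*From (b) to (a).* (F) follows from (GF) by induction on $n$. (R) follows by taking $S=\{x,y\}$.

*From (c)'s hypotheses in (a) to (c).* We first combine the relations $\le_H$ into one TPO, and then read a timetable off it. Take as queues all pairs $(q,h)$, with $q\in\mathbb Q$ and height $h\ge1$, ordered lexicographically. Every finite non-empty set of these is a roster. Write $k(e)$ for the queue of a slot $e$. Roman numerals refer to Lemma 2.

**Step 1: ordering the non-final slots.** For non-final $e,f$, put $e\le f$ iff $e\le_{\{k(e),k(f)\}}f$. This relation is total.

If it were not transitive, there would be slots with $e\le f\le g<e$. Let $H$ consist of their queues. By (ii), all three are tied in $H$. By (i), one of them is live in $H$, and hence all are. Then (iv) gives $g<_H e$, a contradiction. So $\le$ is a TPO on the non-final slots.

**Step 2: inserting the final slots.** For a queue $l$, let $L_l$ be the set of non-final slots $e$ that are live in $\{k(e),l\}$.

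This set is downward closed. Indeed, let $e\le f\in L_l$, and put $H=\{k(e),k(f),l\}$. The slot $e$ is live in $\{k(e)\}$ by (i), and $f$ is live in $\{k(f),l\}$. By (iii), applied with a final slot as the upper bound, one of $e,f$ is live in $H$. Since $e\le_H f$ by (ii), $e$ is live in $H$. By (ii) again, $e\in L_l$.

Assign to a non-final slot $e$ the pair $(\{f\mid f\le e\},0)$, and to the final slot of $l$ the pair $(L_l,1)$. Compare these pairs lexicographically, using inclusion on the first coordinate. Downward closed sets form a chain, so this extends $\le$ to a TPO on all slots. In it, a non-final $e$ is strictly below the final slot of $l$ iff $e\in L_l$. By (i), the slots of any one queue increase strictly with rank.

**Step 3: recovering the aggregator.** Fix a roster $H$, and let $z$ be a $\le$-least final slot of $H$. By (v) and Step 2, a slot of $H$ is live in $H$ iff it is strictly below $z$ under $\le$. By (iv), $\le$ and $\le_H$ agree on live slots. So $\le_H$ is obtained from $\le$ by merging all slots $e\ge z$ into a single top class.

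Every point of $G_H$ has a slot that is at most $z$, namely its slot in the queue of $z$. The merging therefore does not affect comparisons between least slots of points. By (i), points compare under $\preccurlyeq_H$ as their $\le$-least slots compare under $\le$.

For $e=(h,r)\in E$, write $e_q$ for the slot $((q,h),r)$. Given $\mathbf P$, take $H=\{(i,h_i)\mid i\in I\}$. By Lemma 1:

> $(\ast)$ The output $\preccurlyeq_{\mathbf P}$ compares worlds $x$ by the $\le$-least of the slots $(h_i,r_i(x))_i$, for $i\in I$.

**Step 4: finding the rounds.** An increasing bijection of $\mathbb Q$ permutes the queues while preserving their order and heights. It therefore carries each relation $\le_H$ to the corresponding relation for the image of $H$, and so preserves $\le$. Consequently, for $e,f\in E$, the comparison between $e_p$ and $f_q$ depends on $p,q$ only through whether $p<q$, $p=q$ or $p>q$. We call this *homogeneity*.

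Put $e\sqsubseteq f$ iff $e_p\le f_q$ for some $p,q$. This relation is total. It is also transitive: by translating indices, we can make any two such inequalities share their middle term. Since $E$ is countable, some $\rho:E\to\mathbb Q$ represents $\sqsubseteq$. If $\rho(e)<\rho(f)$, then $e_p<f_q$ for all $p,q$.

Call the classes of $\sqsubseteq$ *rounds*, and fix $e$ in a given round. By homogeneity, $q\mapsto e_q$ is constant up to ties, strictly increasing, or strictly decreasing. Give the round the direction $0$, $1$ or $-1$ accordingly, and let $\varepsilon$ vanish off the range of $\rho$.

*Direction $0$.* Let $f$ be in the round. By translation, each $f_q$ lies weakly above some $e_p$ and weakly below some $e_{p'}$. So all slots of the round are tied.

*Direction $1$.* Let $f$ be in the round. We claim that $p<q$ implies both $e_p<f_q$ and $f_p<e_q$.

- Suppose $f_q\le e_p$ for one pair $p<q$, and hence for all. For arbitrary $p',q$, choose $p<\min(p',q)$. Then $f_q\le e_p<e_{p'}$. This contradicts $e\sqsubseteq f$.
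- Suppose $e_q\le f_p$ for one pair $p<q$, and hence for all. For arbitrary $p,q'$, choose $q>\max(p,q')$. Then $e_{q'}<e_q\le f_p$. This contradicts $f\sqsubseteq e$.

Hence, for any $f,g$ in the round and any $p<q$, we have $f_p<e_{(p+q)/2}<g_q$.

*Direction $-1$.* The same argument applies with the order of $\mathbb Q$ reversed.

Since $(h,r)_q<(h,r+1)_q$, we have $\rho(h,r)\le\rho(h,r+1)$, and equality is impossible in a round of direction $0$. So $(\rho,\varepsilon)$ is a timetable.

On the slots of the roster $\{(i,h_i)\mid i\in I\}$, the relation $\le$ compares first by round. Within a round of direction $0$, everything is tied. Within any other round, it compares by $\varepsilon i$ and then, for equal $i$, by rank. This is exactly the order given by $t$, so $(\ast)$ establishes (c).

*Anonymity.* A timetable with $\varepsilon\equiv0$ clearly gives an anonymous aggregator. Conversely, suppose $\oplus$ is anonymous. By anonymity and (LI), every height-preserving permutation of the queues respects the relations $\le_H$, and hence preserves $\le$. Exchanging the queues $(p,h)$ and $(q,h)$ shows that $e_p\le e_q$ iff $e_q\le e_p$, for each $e=(h,r)$. These slots are therefore tied, and every round has direction $0$. ∎

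### Proof of Corollary 1

*Part (i).* By Theorem 2, the output is represented by $\min_i\rho(h_i,r_i(x))$, which ignores repetitions.

Note also that $\rho(h,r)$ is then strictly increasing in $r$. So *a timetable aggregator with $\varepsilon\equiv0$ agrees with MinRank whenever all inputs have the same height.* We use this observation in several proofs below.

*Part (ii).* Suppose that equality always held. Theorem 1(c), applied to the two inputs $\oplus\mathbf P_J$ and $\oplus\mathbf P_K$, would then give (R). So $\oplus$ would agree with MinRank on inputs of height $3$. Consider the two pairs
$$\langle\, a\prec b\prec\{c,d\},\ \ b\prec a\prec\{c,d\}\,\rangle,\qquad \langle\, a\prec\{c,d\}\prec b,\ \ b\prec\{c,d\}\prec a\,\rangle.$$
Both have the output $\{a,b\}\prec\{c,d\}$. By our supposition, their outputs must still coincide after the third input $\{a,b\}\prec c\prec d$ is appended. But the first then gives $c\prec d$, and the second gives $c\sim d$. ∎

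### Proof of Theorem 3

MinRank is an anonymous timetable aggregator, so it satisfies (F), (R) and (LI). It satisfies (Res) because the restriction described there does not alter the ranks of members of $S$.

Conversely, let $\oplus$ satisfy the five conditions. By Theorem 2, it has a timetable with $\varepsilon\equiv0$. Given $\mathbf P$ on $W$, put $N=1+\max_i h_i$ and add $N$ new worlds. In input $i$, arrange them in $N-h_i$ non-empty classes above all of $W$. Every input now has height $N$, so $\oplus$ agrees with MinRank on the enlarged profile. Applying (Res) to both aggregators shows that they agree on $\mathbf P$.

For independence, each aggregator below differs from MinRank and satisfies the four conditions other than the one named.

- **(F):** Order worlds by $\sum_i r_i(x)$. If $x\prec_1 y$ and $x\sim_2 y$ on $W=\{x,y\}$, this gives $x\prec y$, whereas MinRank gives a tie.
- **(R):** Take $\oplus_{\rm STQ}$, which violates (R) by Example 1. It satisfies (Res) because it removes all of $S$ before any other world.
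- **(LI):** Order worlds by $\min_i|\{z\mid z\prec_i x\}|$. Here (F) and (R) follow from Theorem 1, as they did for timetables. On $\{a,b\}\prec_1x\prec_1y$ and $a\prec_2y\prec_2x\prec_2b$, this gives $y\prec x$, whereas MinRank gives a tie.
- **Anonymity:** Return the first input.
- **(Res):** Use the timetable with $\rho(h,r)=r/h$ and $\varepsilon\equiv0$. It gives $x\prec y$ on the profile in the first item. ∎

### Proof of Theorem 4

We use the Büchi–Elgot–Trakhtenbrot theorem [Büchi, 1960]. It states that the finite words satisfying a monadic second-order sentence, in the order of positions and the letter predicates, form a regular language.

For positive integers $k,k',l,l'$, take as worlds the positions of the word
$$\mathtt o^2\,\mathtt a^{k}\,\mathtt c^{k'}\,\mathtt b^{l}\,\mathtt d^{l'}\,\mathtt x\,\mathtt y.$$
Call its blocks $O,A,C,B,D,\{x\},\{y\}$. List the members of $A$ from left to right as $a_1,\dots,a_k$, and similarly for the other blocks. Define three TPOs:
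$$\begin{aligned}
\preccurlyeq_1:&\quad O\prec B\cup D\prec a_1\prec\dots\prec a_k\prec x\prec y\prec c_1\prec\dots\prec c_{k'}\\
\preccurlyeq_2:&\quad O\prec A\cup C\prec b_1\prec\dots\prec b_l\prec y\prec x\prec d_1\prec\dots\prec d_{l'}\\
\preccurlyeq\ :&\quad O\prec A\cup B\cup C\cup D\prec\{x,y\}
\end{aligned}$$
Call the resulting structure $M(k,k',l,l')$.

Each relation is defined in the word by a quantifier-free formula that does not depend on the four parameters. Substituting these formulas into $\varphi$ gives a deterministic finite automaton that accepts such a word iff the corresponding structure satisfies $\varphi$.

The powers of a map on a finite set are eventually periodic. So there are $N_0,p\ge1$ such that, for $\sigma\in\{\mathtt a,\mathtt c\}$ and $j\ge N_0$, the words $\sigma^j$ and $\sigma^{j+p}$ induce the same map on states. Choose $N\ge N_0+p$ with $N+1$ a power of $2$. Then $\varphi$ has the same truth value in
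$$M=M(N,N,N,N)\quad\text{and}\quad M'=M(N-p,N+p,N,N).$$
Both structures have $4N+4$ worlds, which is a power of $2$. In both, the two inputs have height $2N+4$, so $\oplus$ agrees with MinRank.

In $M$, the least rank of a world is $1$ on $O$, is $2$ on $A\cup B\cup C\cup D$, and is $N+3$ for both $x$ and $y$. So $\preccurlyeq$ is the output of $\oplus$, and $M$ satisfies $\varphi$. Hence $M'$ satisfies $\varphi$ too.

In $M'$, however, $x$ has least rank $N-p+3$ and $y$ has least rank $N-p+4$. The output of $\oplus$ there puts $x$ strictly below $y$, and so differs from $\preccurlyeq$. ∎

### Proof of Proposition 1

Write $\trianglelefteq$ for the ordering of $\Phi$ and $\trianglelefteq_i$ for that of $\Psi_i$, with strict parts $\lhd$ and $\lhd_i$. If a consistent $A$ entails $D$, then $A\vee D$ is equivalent to $D$. So, for each state $\Psi$:

> $(\dagger)$ $D\trianglelefteq_\Psi A$, and $A\trianglelefteq_\Psi D$ iff $\neg A\notin[\Psi*D]$.

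*From (a) to (b).* Apply Theorem 1 with the consistent sentences in place of worlds. It suffices to find a witness for each consistent $A$. If $A$ has none, then for each $i$ there is a consistent $B_i$ such that
$$(B_i\lhd_i A\ \text{ and }\ A\trianglelefteq B_i)\quad\text{or}\quad(B_i\trianglelefteq_i A\ \text{ and }\ A\lhd B_i).$$
Put $D=A\vee B_1\vee\dots\vee B_n$. Since $A\trianglelefteq B_i$ for all $i$, we have $A\trianglelefteq D$, and so $\neg A\notin[\Phi*D]$. By (a), there is $j$ with $\neg A\notin[\Psi_j*D]$ and $[\Phi*D]\subseteq[\Psi_j*D]$.

By $(\dagger)$, $A\trianglelefteq_j D\trianglelefteq_j B_j$, which excludes the first alternative for $j$. The second then gives $B_j\trianglelefteq_j D$, so $\neg B_j\notin[\Psi_j*D]$. It follows that $\neg B_j\notin[\Phi*D]$, and therefore $B_j\trianglelefteq D\trianglelefteq A$. This contradicts $A\lhd B_j$.

*From (b) to (a).* Let $\kappa=\min_i\kappa_i$ be the given ranking. Fix a consistent $B$, and put $X=\{i\mid\kappa_i(B)=\kappa(B)\}$. Any consequence $C$ of $B$ belongs to all the belief sets in (a).

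For any other $C$, the sentence $A=B\wedge\neg C$ is consistent. By $(\dagger)$, $C\notin[\Phi*B]$ iff $\kappa(A)=\kappa(B)$, and likewise for each $\Psi_i$ and $\kappa_i$. Since $\kappa_i(A)\ge\kappa_i(B)\ge\kappa(B)$, we have $\kappa(A)=\kappa(B)$ iff $\kappa_i(A)=\kappa_i(B)$ for some $i\in X$. Thus $C\notin[\Phi*B]$ iff $C\notin[\Psi_i*B]$ for some $i\in X$. ∎

### Proof of Corollary 2

Apply (GF) to the profile indexed by $S\cup T$, the subprofiles indexed by $S$ and $T$, and the set $[\![B]\!]$. A union of model sets corresponds to an intersection of belief sets, which gives the first claim.

If all the values $\rho(h,1)$ coincide, their common value is strictly below every $\rho(h,r)$ with $r>1$. The lowest class of the output is then the union of the lowest classes of the inputs, which gives (Int). ∎
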